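# The Minimax Regret of Projection-Free Online Learning at Every Oracle Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Frank–Wolfe feeds each answer of its linear optimization oracle into the next query. This work determines how the optimal regret depends on that feedback. Let $d_i$ bound the length of a chain of dependent oracle calls inside a dyadic window of $2^i$ rounds. For every such profile, we prove that the dimension-free minimax regret is

$$\Theta\Bigg(LDT\Big/\sum_{i=0}^{\lfloor\log_2T\rfloor}\sqrt{\min\{d_i,\,T2^{-i}\}}\Bigg).$$

The lower bound covers randomized learners with arbitrary queries and a number of parallel calls that is exponential in the dimension. The upper bound is attained by an explicit method with fixed coefficients.

In particular, with one call per round and total depth $k\le\sqrt T$, the optimal regret is $\Theta\big(LDT/(\sqrt k\log(2T/k^2))\big)$. Depth of order $\sqrt T$ is therefore necessary and sufficient for the rate $T^{3/4}$. For every fixed $k$ we also find the exact constant: the minimax regret is $(1+o(1))\,\pi LDT/(\sqrt{2k}\ln T)$.

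## 1 INTRODUCTION

We study online convex optimization over a domain $\mathcal K$ that is accessible only through linear minimization. In round $t$ the learner chooses $x_t\in\mathcal K$, pays $\ell_t(x_t)$ and receives a subgradient $g_t$ of $\ell_t$ at $x_t$. Its regret is

$$R_T\triangleq\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

Algorithms for this problem differ in how their oracle calls depend on one another. The calls of online Frank–Wolfe (OFW) form a single chain of length $T$. The calls of follow the perturbed leader use no earlier answer at all. This dependence decides which calls can be handed to independent workers and how often those workers must communicate.

Weibel et al. (2025) found numerically that it also affects the regret. Their optimized methods scale as $T^{3/4}$ when queries may use earlier answers, and appear to scale as $T^{7/8}$ when they may not. They left the second case open. We determine the optimal regret for every amount of dependence, at every time scale.

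**Assumptions and problem setup.** The domain $\mathcal K\subset\mathbb R^n$ is convex and compact, with Euclidean diameter at most $D$. The losses are convex and $\|g_t\|\le L$. The learner is given $T,L,D$ and a point $x_1\in\mathcal K$. On a direction $\mathrm{dir}$, the oracle returns a minimizer of $\langle\mathrm{dir},\cdot\rangle$ over $\mathcal K$. An instance consists of the domain, the starting point, the oracle and the losses.

**Related work.** Hazan and Kale (2012) introduced OFW and proved regret $O(T^{3/4})$. Weibel et al. (2025) optimized it by semidefinite programming and conjectured that the exponent is tight. Sinha (2026) proved this for deterministic learners. Weibel et al. (2026) proved the lower bound $\Omega(T^{3/4}m^{-1/4})$ for randomized learners with $m$ calls per round, together with the upper bound $O(\max\{T^{3/4}m^{-1/4},\sqrt T\})$. Aggarwal (2026) also gives tradeoffs between calls and regret. These results count calls and allow any dependence between them.

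Follow the perturbed leader (Kalai and Vempala, 2005) has depth one, but its guarantee depends on the dimension. Fishelson and Mohri (2026) use harmonic weights and Hilbert's inequality for calibration; arXiv:2612.46695 gives sharp bounds for that problem. Best responses to such forecasts already yield regret $O(T/\log T)$ at depth one. We use harmonic weights in the same way in Section 4.

Describing calls by a dependency graph follows Woodworth et al. (2018), who studied offline stochastic optimization. Hiding coordinates behind small offsets goes back to Nemirovski (1994). Random rotations and small balls were used for linear oracles by Weibel et al. (2026), and the coarsest part of our instance is their common walk. The finer parts build on two factorizations of the prefix-sum matrix: the binary tree (Dwork et al., 2010) and the square root (Fichtenberger et al., 2023). The outer loop of our algorithm is the usual blocking scheme (Garber and Kretzu, 2020).

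**Algorithmic setup.** A *call graph* is a finite set of calls with a strict partial order $\prec$. Each call $a$ has a round $t(a)$, and $b\prec a$ implies $t(b)\le t(a)$. Call $a$ takes place after $g_{t(a)}$ is observed and before the next play.

Its direction $\mathrm{dir}_a$ is any measurable function of a random seed, of $x_1,g_1,\dots,g_{t(a)}$, and of the answers $v_b$ with $b\prec a$. A play may depend on everything observed before it, and must lie in $\mathcal K$ almost surely. Gradients count as inputs, so only dependence through oracle answers is restricted.

The class of Weibel et al. (2025) consists of the *fixed-coefficient methods*

$$\mathrm{dir}_a=\sum_{s\le t(a)}\eta_{a,s}g_s+\sum_{b\prec a}\beta_{a,b}(v_b-x_1),\qquad x_t=x_1+\sum_{t(a)<t}\gamma_{t,a}(v_a-x_1),\tag{1}$$

where $\gamma_{t,a}\ge0$ and $\sum_a\gamma_{t,a}\le1$. Their unregularized methods have $\beta=0$.

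A *window of level $i$* is a set of rounds $\{(l-1)2^i+1,\dots,l2^i\}$. A *profile* is a sequence $d=(d_i)_{i\ge0}$ of positive integers with $d_i\le d_{i+1}\le2d_i$. A learner *respects* $d$ if every chain $a_1\prec\dots\prec a_j$ inside one window of level $i$ has $j\le d_i$. The actual maximal chain lengths of any nonempty graph form a profile, so the two inequalities lose no generality. The *total depth* is the length of the longest chain.

Let $\mathcal R_T(d)$ be the infimum of the worst-case expected regret over all dimensions. The infimum ranges over learners that respect $d$ and whose number of calls is bounded independently of the dimension.

**Contributions.** Our main result, obtained from Theorems 2.1 and 3.1, is that

$$\mathcal R_T(d)=\Theta\Big(\frac{LDT}{\Gamma_T(d)}\Big),\qquad\Gamma_T(d)\triangleq\sum_{i=0}^{\lfloor\log_2T\rfloor}\sqrt{\min\{d_i,\,T2^{-i}\}},\tag{2}$$

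with universal constants. Each time scale contributes the square root of its depth, capped by the number of windows at that scale, and the contributions add. Making more calls at the same depth does not change the rate. The table lists some special cases, derived in Section 4.

| Constraint on the calls | Order of the minimax regret, divided by $LD$ |
|---|---|
| One call per round, total depth $k\le\sqrt T$ | $T/(\sqrt k\log(2T/k^2))$ |
| Any number of calls, total depth $k\le T$ | $T/(\sqrt k\log(2T/k))$ |
| $m$ sequential batches per round, of any size | $\max\{T^{3/4}m^{-1/4},\sqrt T\}$ |
| Answers enter queries only every $\tau$ rounds | $T/(\log(2\tau)+(T/\tau)^{1/4})$ |

Theorem 4.2 adds the exact leading constant, and a closed-form method attaining it, at every fixed total depth.

## 2 CONSTRUCTION OF WORST-CASE INSTANCES

This section proves the lower bound in (2). Section 2.1 reduces it to the construction of a finite set of vectors, and Section 2.2 gives that construction.

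**Theorem 2.1.** *There is a universal constant $C_0$ with the following property. Let $d$ be a profile, let $T,Q\ge1$, and let $n\ge C_0T^{10}\ln(2QT)$. There is a distribution over instances in $\mathbb R^n$, with linear losses fixed before play, on which every learner that respects $d$ and makes at most $Q$ calls satisfies*

$$\mathbb E R_T\ge\frac{LDT}{10\,\Gamma_T(d)}.$$

### 2.1 From templates to instances

A *template* for a call graph consists of:

- a finite set $\mathcal U\subset\mathbb R^N$ of *atoms*, containing $0$;
- a *date* $s(u)\in\{0,\dots,T\}$ and a *rank* $\psi(u)\in\{0,\dots,\Psi\}$ for each atom, where $\Psi\ge1$;
- vectors $g_t,h_t\in\mathbb R^N$ for $1\le t\le T$;
- two sets of coordinates $\mathcal S_a\subseteq\mathcal S_a^+$ for each call.

The set $\mathcal S_a$ describes what call $a$ may know, and $\mathcal S_a^+$ what its answer may reveal. We require four properties.

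**(T1)** Some atom has date $T$, and $\langle h_t,u\rangle=-\langle g_t,u\rangle=\mathbf 1\{s(u)\ge t\}$ for all $u$ and $t$.

**(T2)** The set $\mathcal S_a$ contains the supports of $g_1,\dots,g_{t(a)}$, and contains $\mathcal S_b^+$ for all $b\prec a$.

**(T3)** If an atom is not supported in $\mathcal S_a^+$, then some atom of smaller rank agrees with it on $\mathcal S_a$.

**(T4)** The support of $h_t$ avoids the supports of $g_1,\dots,g_{t-1}$ and every $\mathcal S_a^+$ with $t(a)<t$.

**Lemma 2.2.** *Consider a template for a graph with at most $Q$ calls. Let $Z\ge1$ bound the norms of all atoms and all $g_t,h_t$. Let $\varepsilon\in(0,1)$ and*

$$n\ge N+2^{11}NZ^4\Psi^2\varepsilon^{-2}\ln\big(8N(Q+T)/\varepsilon\big).$$

*There is a random instance in $\mathbb R^n$, with diameter at most $\mathrm{Diam}(\mathcal U)+\varepsilon$ and linear losses of norms $\|g_t\|$, on which every learner with this graph has $\mathbb ER_T\ge(1-\varepsilon)T$. Its distribution does not depend on the sets $\mathcal S_a,\mathcal S_a^+$.*

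The proof is a random rotation argument, given in Appendix A.1.

### 2.2 A template for every profile

We give each window as many coordinates as the length of the longest chain it may contain. An atom uses only one of them. The gradient has to charge all of them, which costs a factor $\sqrt{d_i}$ at level $i$.

*Proof of Theorem 2.1.* Write $\Gamma=\Gamma_T(d)$, and let $p\ge0$ be the least integer with $d_p2^p\ge T$.

If $p=0$, then $\Gamma\ge\sqrt T$. Independent random signs on a segment of length $D$ give $\mathbb ER_T\ge LD\sqrt{T/8}$ by Khintchine's inequality, which suffices.

Assume now that $p\ge1$. Put $B(t)=\lceil t/2^p\rceil$ and $M=B(T)$. For $i<p$ we have $d_i<T2^{-i}$. Also $M\le d_p\le2d_{p-1}$. Therefore

$$V\triangleq\sum_{i<p}\sqrt{d_i}+\sqrt M\le(1+\sqrt2)\Gamma.\tag{3}$$

*Coordinates.* Take orthonormal vectors $f_1,\dots,f_M$ and $e_{i,j}$, for $0\le i<p$ and $1\le j\le d_i\lceil T/2^i\rceil$. Their number $N$ satisfies

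$$V\le N\le T+\sum_{i\ge0}2T^24^{-i}\le4T^2.$$

The $l$-th window $I$ of level $i$ *owns* the indices $(l-1)d_i<j\le ld_i$. Set $E_I=d_i^{-1/4}\sum_je_{i,j}$, where the sum is over these indices.

*Atoms.* The atom $0$ has date and rank $0$. For each date $s\in\{1,\dots,T\}$, choose for every $i<p$ an index $j_i$ owned by the level-$i$ window containing $s$. Every such choice defines an atom

$$u(s,\mathbf j)=\sum_{i<p}d_i^{1/4}e_{i,j_i}+M^{-1/4}\sum_{B\le B(s)}f_B,$$

of rank $\sum_ij_i\le N$.

*Losses.* By binary expansion, the rounds $s<t$ with $B(s)=B(t)$ are partitioned by a family $\mathcal D_t$ of windows, with at most one of each level $i<p$. Define

$$g_t=\sum_{I\in\mathcal D_t}E_I-M^{1/4}f_{B(t)},\qquad h_t=\sum_{s=t}^TE_{\{s\}}.$$

Then

$$\langle g_t,u(s,\mathbf j)\rangle=\mathbf 1\{s<t,\ B(s)=B(t)\}-\mathbf 1\{B(s)\ge B(t)\}=-\mathbf 1\{s\ge t\},$$

and (T1) follows. Moreover, $\|u\|^2\le V$, $\|g_t\|^2\le V$ and $\|h_t\|^2\le N$. Atoms have nonnegative coordinates, so $\mathrm{Diam}(\mathcal U)\le\sqrt{2V}$.

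*Known coordinates.* Suppose call $a$ lies in the $l$-th window of level $i$. Let $\nu_i(a)$ be $(l-1)d_i$ plus the length of the longest chain inside that window ending at $a$. Since the learner respects $d$, this index is owned by the window. Furthermore, $b\prec a$ implies $\nu_i(b)<\nu_i(a)$ at every level.

Let $\mathcal S_a$ consist of the $f_B$ with $B\le B(t(a))$ and the $e_{i,j}$ with $j<\nu_i(a)$. Obtain $\mathcal S_a^+$ by adding the $e_{i,\nu_i(a)}$. The windows in $\mathcal D_t$ end before $t$, so (T2) holds. Property (T4) holds because gradients and calls from rounds before $t$ involve only level-zero indices up to $(t-1)d_0$.

For (T3), let $u(s,\mathbf j)$ not be supported in $\mathcal S_a^+$. Then $j_i>\nu_i(a)$ for some $i$; when $s>t(a)$, this holds for $i=0$. Set

$$s'=\min\{s,t(a)\},\qquad j_i'=\min\{j_i,\nu_i(a)\}.$$

Indices are ordered like their windows, so $j_i'$ is owned by the level-$i$ window containing $s'$. Thus $u(s',\mathbf j')$ is an atom of smaller rank. It differs from $u(s,\mathbf j)$ only on coordinates $e_{i,j}$ with $j\ge\nu_i(a)$ and $f_B$ with $B>B(t(a))$. None of these lies in $\mathcal S_a$.

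*Conclusion.* Apply Lemma 2.2 with $\varepsilon=1/2$, $Z=\sqrt N$ and $\Psi=N$. We get gradient norms at most $\sqrt V$, diameter at most $2\sqrt V$, and expected regret at least $T/2$. After rescaling to the bounds $L$ and $D$, the expected regret is at least $LDT/(4V)$. Inequality (3) finishes the proof. ∎

## 3 TUNING AND REGRET BOUND FOR A PRESCRIBED PROFILE

We now match Theorem 2.1 within the class (1). Section 3.1 describes the method and Section 3.2 analyzes it.

**Theorem 3.1.** *For every horizon $T$ and profile $d$, there is a fixed-coefficient method that respects $d$, makes at most $d_0$ calls per round, and satisfies*

$$R_T\le C_1\frac{LDT}{\Gamma_T(d)}$$

*on every instance in every dimension. The losses may be chosen adaptively. One can take $C_1=22000$.*

### 3.1 A series–parallel Frank–Wolfe method

Let $p\ge0$ now be the least integer such that

$$\sum_{i=0}^p\sqrt{d_{2i}}\ge\tfrac12\sqrt{T/4^p}.\tag{4}$$

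Split time into $M=\lceil T/H\rceil$ blocks of length $H=4^p$, padding with zero gradients. For $0\le i\le p$, let $k_i$ be the largest power of $4$ not exceeding $(d_{2i}+1)/2$. Write $k=k_p$ in this section. The profile inequalities give $k_i/k_{i-1}\in\{1,4\}$.

**Cells and threads.** A *cell of height $i$* is a window of length $4^i$. For $i\ge1$, its four quarters $I^1,I^2,I^3,I^4$, in time order, are its children. Call height $i$ *serial* if $k_i=4k_{i-1}$, and *parallel* otherwise. Let $\mathcal P$ be the set of parallel heights.

Each round has $k_0$ ordered *slots* for calls. We define *threads* recursively:

- the thread of a single round is the sequence of its slots;
- a thread of a parallel cell is a thread of one of its children;
- a thread of a serial cell concatenates one thread from each child, in time order.

By induction, a thread of a cell of height $i$ has $k_i$ slots. A slot $a$ has the same position $\mathrm{pos}(a)\in\{1,\dots,k\}$ in all threads of its block that contain it. The slots of a cell of height $i$ occupy exactly $k_i$ distinct positions.

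**Anchors.** Set

$$\Lambda=\sqrt k+\sum_{i\in\mathcal P}\sqrt{k_i},\qquad\rho=\frac{7L}{2D\Lambda},\qquad\eta=\frac{D}{2HL\sqrt M}.$$

Let $G_B$ be the sum of the gradients in block $B$, with $G_0=0$. Let $y_B$ minimize over $\mathcal K$ the function

$$F_B(y)=\eta\sum_{B'\le B-2}\langle G_{B'},y\rangle+\tfrac12\|y-x_1\|^2.$$

The first anchor is $z_1=x_1$. For $B\ge2$, the anchor $z_B$ results from $k-1$ Frank–Wolfe steps on $F_B$, started at $x_1$, with step sizes $2/(j+2)$ for $j=0,1,\dots$. These additional calls are made at the times of the first $k-1$ slots of a fixed thread of block $B-1$.

After $j\ge1$ such steps on a $1$-smooth convex function, the objective error is at most $2D^2/(j+2)$ (Jaggi, 2013, Theorem 1). Strong convexity then gives

$$\|z_B-y_B\|^2\le4D^2/k.\tag{5}$$

This bound is trivial when $k=1$ or $B=1$.

**Inside a block.** Write $z$ for the anchor, and $I_i$ for the cell of height $i$ containing the current round $t$. Define

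$$W_t=\sqrt k+\sum_{i\in\mathcal P}\sqrt{k_i}\,\mathbf 1\{t\in I_i^3\},\qquad\tilde g_t=g_t/W_t.$$

For a cell $I$, let $\bar g_I$ be the mean of $\tilde g_t$ over its rounds, and let $\bar v_I$ be the mean of the answers in its slots. Anchor calls are not included in these means.

For a slot $a$ in round $t$, put

$$r_a=\sum_{b\text{ before }a\text{ in round }t}(v_b-z)+\sum_{i\text{ serial}}k_{i-1}\sum_{\substack{J\text{ child of }I_i\\ J\text{ ends before }t}}(\bar v_J-z).\tag{6}$$

> **Algorithm 1 (one block).** In each round $t$:
>
> 1. Play $x_t=W_t^{-1}\Big(\sqrt k\,z+\sum_{i\in\mathcal P}\sqrt{k_i}\,\mathbf 1\{t\in I_i^3\}\,\bar v_{I_i^2}\Big)$ and observe $g_t$.
> 2. Set $\xi_t=\sum_{i\in\mathcal P}\sqrt{k_i}\Big(\mathbf 1\{t\in I_i^2\}\,\bar g_{I_i^1}+\mathbf 1\{t\in I_i^4\}\,(\bar g_{I_i^3}-\bar g_{I_i^1})\Big)$.
> 3. For each slot $a$ of the round, in order, query $\mathrm{dir}_a=\xi_t+\rho\,(2-\mathrm{pos}(a)/k)\,r_a$ and receive $v_a$.

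Every mean used here belongs to a completed cell. All coefficients are fixed in advance and each play is a convex combination, so the method has the form (1).

### 3.2 Regret bound

By (5), playing the anchor loses $O(LD/\sqrt k)$ per round against $y_B$. The next lemma shows that each parallel height adds its own term to the denominator.

**Lemma 3.2.** *Let $y,z\in\mathcal K$ satisfy $\|y-z\|^2\le4D^2/k$. On a block with anchor $z$, Algorithm 1 satisfies*

$$\sum_t\langle g_t,x_t-y\rangle\le74\,LDH/\Lambda.$$

We prove the lemma in Appendix A.2 and deduce the theorem here.

*Proof of Theorem 3.1.* Put $\kappa=\sqrt{T/H}$. If $p\ge1$, minimality in (4) gives $1\le\sum_{i<p}\sqrt{d_{2i}}<\kappa$. In all cases, therefore, $H\le T$, $MH\le2T$, and

$$\Gamma_T(d)\le(1+\sqrt2)\sum_{i<p}\sqrt{d_{2i}}+\sum_{j\ge2p}\sqrt{T2^{-j}}\le6\kappa.$$

Height zero and the serial heights carry distinct powers of $4$. Hence $\sum_{i\le p}\sqrt{k_i}\le2\Lambda$. Since $d_{2i}<8k_i$, inequality (4) yields $\kappa\le12\Lambda$.

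*Regret.* Fix $x_\star\in\mathcal K$. The point $y_{B+2}$ minimizes the regularized loss of the first $B$ blocks. The be-the-leader inequality (Kalai and Vempala, 2005) thus gives

$$\sum_B\langle G_B,y_{B+2}-x_\star\rangle\le D^2/(2\eta).$$

Projections are nonexpansive, so $\|y_B-y_{B+2}\|\le2\eta HL$. Therefore

$$\sum_B\langle G_B,y_B-x_\star\rangle\le\frac{D^2}{2\eta}+2\eta MH^2L^2=2LDH\sqrt M.$$

Adding Lemma 3.2 with $y=y_B$ for each block, we obtain

$$\sum_t\langle g_t,x_t-x_\star\rangle\le LDT\Big(\frac{148}{\Lambda}+\frac3\kappa\Big)\le\frac{11000\,LDT}{\Gamma_T(d)}.\tag{7}$$

This holds for every gradient sequence, so by convexity it bounds $R_T$.

*Depth.* The calls computing an anchor depend only on one another. A slot depends only on its anchor and on slots of its block with smaller positions. Thus a chain inside a cell of height $i\le p$ has length at most $k_i$, and every chain has length at most $2k-1\le d_{2p}$.

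We have $k_i\le d_{2i}$. For $i\ge1$ we also have $k_i\le(d_{2i}+1)/2\le d_{2i-1}+1/2$, and hence $k_i\le d_{2i-1}$. So the method respects $d$.

*Number of calls.* A round may so far contain $k_0$ anchor calls as well as its $k_0$ slots. To separate them, run the method with gradient bound $2L$ on the sums $g_{2t-1}+g_{2t}$, padded with zeros to length $T$, and play each point twice.

Make the anchor calls of step $t$ in round $2t-1$, which is possible because they use only earlier blocks. Make its other calls in round $2t$. Each round now has at most $k_0\le d_0$ calls. A window of level $j+1$ has depth at most $d_j\le d_{j+1}$, and the bound (7) doubles. ∎

## 4 CONSEQUENCES: TIGHT RATES, EXACT CONSTANT AT FIXED DEPTH

We first evaluate (2) for the constraints listed in the introduction.

**Corollary 4.1.**

*(a) Allow $m$ sequential batches of calls per round and total depth $k$. Put $\bar k=\min\{k,T,\sqrt{mT}\}$. The minimax regret is*

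$$\Theta\Bigg(\frac{LDT}{\sqrt{\bar k}\,\log\big(2\min\{T/\bar k,\ mT/\bar k^2\}\big)}\Bigg),$$

*and batches of size one suffice.*

*(b) Let $\tau\le T$ be a power of two. Suppose a query may use only answers from earlier windows of length $\tau$. The minimax regret is $\Theta\big(LDT/(\log(2\tau)+(T/\tau)^{1/4})\big)$.*

*Proof.* In (a) the profile is $d_i=\min\{k,m2^i\}$. The terms of $\Gamma_T(d)$ equal $\sqrt{\bar k}$ when $\max\{1,\bar k/m\}\le2^i\le T/\bar k$, and decay geometrically on both sides of this range. The largest power of two not exceeding $T/\bar k$ always contributes at least $\sqrt{\bar k/2}$.

In (b) the profile is $d_i=\max\{1,2^i/\tau\}$. The levels with $2^i<\tau$ contribute one each. The others sum to $\Theta((T/\tau)^{1/4})$. ∎

**Depth needed for a given rate.** Consider one call per round. For fixed $0<\alpha<1/4$, the least total depth that gives regret $O(LDT^{1-\alpha})$ is of order $T^{2\alpha}/\log^2T$. For $\alpha=1/4$ it is of order $\sqrt T$. Polylogarithmic depth gives no dimension-free rate $T^{1-\alpha}$, even with many calls per round.

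**Fixed depth.** The constants in (2) do not distinguish depth $k$ from depth $k+1$. The next theorem does.

**Theorem 4.2.** *Fix $k\ge1$, and let $d_i=k$ for all $i$. As $T\to\infty$,*

$$\mathcal R_T(d)=(1+o(1))\,\frac{\pi}{\sqrt{2k}}\,\frac{LDT}{\ln T}.$$

*This value is attained asymptotically by a fixed-coefficient method with one call per round.*

We describe the method with $k$ calls per round. For large $T$, put $H=T/\ln T$ and, for $r\ge1$,

$$w_r=\frac{(1-1/H)^r}{r\ln H},\qquad c_r=\frac{(1-1/T)^r-(1-1/H)^r}{r\ln\ln T},\qquad\rho=\frac{\sqrt2\,\pi L}{\sqrt k\,D\ln H}.$$

Both $w$ and $c$ are probability distributions. Use the conventions $g_s=0$ and $v_{s,j}=x_1$ for $s\le0$. For $j=1,\dots,k$, set

$$\mathrm{dir}_{t,j}=\sum_{r\ge1}w_rg_{t-r}+\rho\sum_{i<j}\Big(v_{t,i}-\sum_{r\ge1}c_rv_{t-r,i}\Big),\qquad x_t=\frac1k\sum_{j=1}^k\sum_{r\ge1}w_rv_{t-r,j}.\tag{8}$$

The index $j$ increases along every chain, so the total depth is $k$. Appendices A.3 and A.4 prove the two bounds.

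**Comparison with the published numerics.** The case $k=1$ is the unregularized class of Weibel et al. (2025), whose rate is therefore not $T^{7/8}$. Their Figure 1 reports regrets $12.03$, $21.09$ and $37.46$ at $T=25,50,100$, with $L=D=1$. The ratio of horizon to regret grows by $0.29$ and $0.30$ over these two doublings. This is close to the slope $\sqrt2\ln2/\pi\approx0.31$ suggested by Theorem 4.2.

## 5 CONCLUSION

The dimension-free regret of projection-free online learning is determined, up to universal constants, by the depth of the oracle calls at each time scale. Fixed-coefficient Frank–Wolfe methods attain the optimal rate for every profile. The rate $T^{3/4}$ is the case in which the depth $2^i$ of a window meets the number $T2^{-i}$ of windows at a single scale.

Three questions remain open:

1. What is the exact constant when the depth grows with $T$?
2. What is the tradeoff in moderate dimension? We have not optimized the exponent in Theorem 2.1.
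3. Can the bound for a general profile be attained without knowing $T$, $L$ and $D$?

## A Omitted proofs

### A.1 Detailed proof of Lemma 2.2

Put $\delta=\varepsilon/(8Z\Psi)$ and $\tau=\delta/(4Z\sqrt N)$. Embed $\mathbb R^N$ in $\mathbb R^n$ by a uniformly random orthonormal frame, and identify the template vectors with their images.

Around each atom $u$, place the closed $n$-dimensional ball of radius $r_u=\delta(\Psi-\psi(u))\le\varepsilon/(8Z)$. Let $\mathcal K$ be the convex hull of these balls, let $x_1=0$, and let $\ell_t=\langle g_t,\cdot\rangle$. The diameter bound is immediate.

On a query $q\ne0$, the oracle selects the first atom, in a fixed order, that minimizes the score $\langle q,u\rangle-r_u\|q\|$. It returns $u-r_uq/\|q\|$. On $q=0$ it returns $0$. This is an exact oracle for $\mathcal K$, and it does not know the call graph.

*A restricted run.* Run the learner with a modified oracle that, at call $a$, considers only atoms supported in $\mathcal S_a^+$. By (T2) and induction along $\prec$, the query $\mathrm{dir}_a$ is a function of the seed and the frame vectors indexed by $\mathcal S_a$. The answer is a function of the seed and those indexed by $\mathcal S_a^+$. By (T4), the play $x_t$ is a function of the seed and the frame vectors outside the support of $h_t$.

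Call a frame vector *hidden* from $\mathrm{dir}_a$ if it lies outside $\mathcal S_a$, and hidden from $x_t$ if it lies in the support of $h_t$. Given the seed and the vectors that are not hidden, a hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-N$.

A uniform unit vector $e$ in dimension $n'$ satisfies $\mathbb P(|\langle e,q\rangle|>\tau\|q\|)\le2e^{-n'\tau^2/2}$ (Ball, 1997, Lemma 2.2). Take a union bound over at most $N(Q+T)$ pairs. With probability at least $1-\varepsilon/4$, every query or play $q$ satisfies

$$|\langle q,w\rangle|\le\tau\sqrt N\,\|q\|\|w\|=\frac{\delta}{4Z}\|q\|\|w\|\tag{9}$$

for all $w$ in the span of the vectors hidden from it.

*The two runs agree on this event.* Let $q=\mathrm{dir}_a\ne0$, and let $u$ not be supported in $\mathcal S_a^+$. Take $u'$ from (T3). Inequality (9) gives $|\langle q,u-u'\rangle|\le\delta\|q\|/2$, while $r_{u'}\ge r_u+\delta$. So $u'$ has a strictly smaller score than $u$.

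Every minimizing atom is therefore supported in $\mathcal S_a^+$, and the two oracles give the same answer. By induction, the true and restricted runs coincide.

*Regret.* The vector $g_t+h_t$ is orthogonal to all atoms. Thus $|\langle g_t+h_t,x\rangle|\le\varepsilon/4$ for all $x\in\mathcal K$. On the event above, $\|x_t\|\le2Z$ and (9) give $|\langle h_t,x_t\rangle|\le\varepsilon/16$. Hence $\langle g_t,x_t\rangle\ge-\varepsilon/2$.

An atom of date $T$ has loss $-1$ in every round, so $R_T\ge(1-\varepsilon/2)T$ on this event. In any case $R_T\ge-\varepsilon T/8$, because every point of $\mathcal K$ has loss at least $-1-\varepsilon/8$. Consequently

$$\mathbb ER_T\ge(1-\varepsilon/4)(1-\varepsilon/2)T-\varepsilon T/8\ge(1-\varepsilon)T.\qquad∎$$

### A.2 Detailed proof of Lemma 3.2

Write $\mathrm{avg}_t$, $\mathrm{avg}_a$ and $\mathrm{avg}_{I:i}$ for uniform averages over the rounds, the slots and the height-$i$ cells of the block. For a cell of positive height, put

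$$\mathrm{Var}_I(v)=\frac14\sum_{j=1}^4\|\bar v_{I^j}-\bar v_I\|^2,$$

and define $\mathrm{Var}_I(g)$ in the same way from the means $\bar g$. Set

$$\mathcal E=\sum_{i\in\mathcal P}k_i\,\mathrm{avg}_{I:i}\mathrm{Var}_I(v),\qquad\sigma=7L/\Lambda.$$

**Step 1: the rescaled gradients satisfy $\mathrm{avg}_t\|\tilde g_t\|^2\le\sigma^2$.**

For a uniform round $t$, the indicators $\chi_i=\mathbf 1\{t\in I_i^3\}$ concern distinct base-four digits. They are therefore independent, each with mean $1/4$. Put $\omega_i=\sqrt{k_i/k}\le1$ and $\mu=\frac14\sum_{i\in\mathcal P}\omega_i$. Since $1-e^{-\lambda\omega_i}\ge\omega_i(1-e^{-\lambda})$ for $\lambda\ge0$,

$$\mathbb E\,e^{-\lambda\sum_{i\in\mathcal P}\omega_i\chi_i}\le e^{-\mu(1-e^{-\lambda})}.$$

The right side is the Laplace transform of a Poisson variable $X$ of mean $\mu$. Using $(1+x)^{-2}=\int_0^\infty\lambda e^{-\lambda(1+x)}d\lambda$, we get

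$$k\,\mathrm{avg}_tW_t^{-2}\le\mathbb E(1+X)^{-2}\le\min\Big\{1,\ \mathbb E\frac{2}{(X+1)(X+2)}\Big\}\le\min\{1,2/\mu^2\}.$$

Since $\Lambda=\sqrt k(1+4\mu)$ and $1+4\sqrt2<7$, the claim follows.

**Step 2: the oracle inequalities control $\mathcal E$.**

Fix the answers. Draw a thread $a_1,\dots,a_k$ of the block by choosing a uniform child, independently, at each parallel cell. This randomness is used only in the analysis. Every slot has the same probability of being on the thread.

Put $S_j=\sum_{l\le j}(v_{a_l}-z)$ and $\theta_j=2-j/k$. The sum of $v_b-z$ along a random thread of a cell $J$ of height $i-1$ has mean $k_{i-1}(\bar v_J-z)$. So (6) says that $r_a$ is the conditional mean of $S_{\mathrm{pos}(a)-1}$, given that $a$ is on the thread. It follows that

$$\mathrm{avg}_a\,\theta_{\mathrm{pos}(a)}\langle r_a,v_a-y\rangle=\frac1k\,\mathbb E\sum_{j=1}^k\theta_j\langle S_{j-1},v_{a_j}-y\rangle.\tag{10}$$

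We have $2\langle S_{j-1},v_{a_j}-z\rangle\ge\|S_j\|^2-\|S_{j-1}\|^2-D^2$. Summation by parts gives

$$\sum_j\theta_j\langle S_{j-1},v_{a_j}-z\rangle\ge\frac12\|S_k\|^2+\frac1{2k}\sum_{j<k}\|S_j\|^2-kD^2.$$

On the other hand,

$$\theta_{j+1}\langle S_j,y-z\rangle\le\frac{\|S_j\|^2}{2k}+2k\|y-z\|^2\le\frac{\|S_j\|^2}{2k}+8D^2.$$

Hence (10) is at least $\mathbb E\|S_k\|^2/(2k)-9D^2$.

For a cell $I$ of height $i$, let $\Sigma_I$ be the expected squared distance of the sum along its random thread from its mean, divided by $k_i$. It vanishes at height zero. At a serial cell, independence shows that $\Sigma_I$ is the average of the four children's values. At a parallel cell, the law of total variance gives this average plus $k_i\mathrm{Var}_I(v)$.

For the whole block, therefore, $\Sigma_I=\mathcal E$, and so $\mathbb E\|S_k\|^2\ge k\mathcal E$. Averaging the oracle inequalities $\langle\mathrm{dir}_a,v_a-y\rangle\le0$ now yields

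$$\mathrm{avg}_a\langle\xi_{t(a)},v_a-y\rangle\le\rho\,(9D^2-\mathcal E/2).\tag{11}$$

**Step 3: the regret.**

The definition of $x_t$ gives

$$\mathrm{avg}_t\langle g_t,x_t-y\rangle=\sqrt k\,\mathrm{avg}_t\langle\tilde g_t,z-y\rangle+\frac14\sum_{i\in\mathcal P}\sqrt{k_i}\,\mathrm{avg}_{I:i}\langle\bar g_{I^3},\bar v_{I^2}-y\rangle.$$

The first term is at most $2D\sigma$ by Step 1. In the second, use the identity

$$\langle\bar g_{I^3},\bar v_{I^2}-y\rangle=\langle\bar g_{I^1},\bar v_{I^2}-y\rangle+\langle\bar g_{I^3}-\bar g_{I^1},\bar v_{I^4}-y\rangle+\langle\bar g_{I^3}-\bar g_{I^1},\bar v_{I^2}-\bar v_{I^4}\rangle.$$

By the definition of $\xi_t$, the first two terms together contribute exactly the left side of (11). The third is at most $8\sqrt{\mathrm{Var}_I(g)\mathrm{Var}_I(v)}$.

The variances of the gradients telescope across heights:

$$\sum_{i=1}^p\mathrm{avg}_{I:i}\mathrm{Var}_I(g)\le\mathrm{avg}_t\|\tilde g_t\|^2\le\sigma^2.$$

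By Cauchy–Schwarz, the third terms contribute at most $2\sigma\sqrt{\mathcal E}$. Altogether,

$$\mathrm{avg}_t\langle g_t,x_t-y\rangle\le2D\sigma+9\rho D^2+2\sigma\sqrt{\mathcal E}-\frac\rho2\mathcal E\le2D\sigma+9\rho D^2+\frac{2\sigma^2}\rho.$$

Since $\rho=\sigma/(2D)$, the right side equals $10.5\,D\sigma\le74LD/\Lambda$. ∎

### A.3 Proof of the upper bound in Theorem 4.2

Fix $x_\star\in\mathcal K$. Put $u^j_t=v_{t,j}-x_\star$ for $1\le t\le T$, and $\bar u=\frac1k\sum_ju^j$. Extend these sequences and $g$ by zero, and work in $\ell_2(\mathbb Z;\mathbb R^n)$.

Let $P$ and $P'$ be convolution by $w$ and $c$, and put $C=\mathrm{Id}-(P'+P'^*)/2$. All $o(\cdot)$ terms below are uniform over instances, with $k$ fixed. We will use

$$\sum_rrw_r\le\frac H{\ln H}=o\Big(\frac T{\ln T}\Big),\qquad\sum_rrc_r\le\frac T{\ln\ln T}=o(T).\tag{12}$$

**Estimates on the filters.** Put $\theta=1-1/H$ and $\theta'=1-1/T$. For $|\omega|\le\pi$, the Fourier series of the weights are

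$$\hat w(\omega)=-\frac{\log(1-\theta e^{\mathrm i\omega})}{\ln H},\qquad\hat c(\omega)=\frac{\log(1-\theta e^{\mathrm i\omega})-\log(1-\theta'e^{\mathrm i\omega})}{\ln\ln T}.$$

The numbers inside the logarithms have positive real part. Together with (12), this gives

$$|\mathrm{Im}\,\hat w|\le\frac{\min\{\pi/2,\ H|\omega|\}}{\ln H},\qquad|\mathrm{Im}\,\hat c|\le\frac\pi{\ln\ln T}.$$

In particular, $\|\mathrm{Id}-P'-C\|=o(1)$.

For large $T$, we have $|1-\theta'e^{\mathrm i\omega}|\ge|\omega|/2$ and $|1-\theta e^{\mathrm i\omega}|\le|1-\theta'e^{\mathrm i\omega}|+1/H$. Thus $\mathrm{Re}\,\hat c\le2/(H|\omega|\ln\ln T)$.

Put $\epsilon=(\ln\ln T)^{-1/2}$. Treating $H|\omega|\le\epsilon$ and $H|\omega|>\epsilon$ separately gives

$$|2\,\mathrm{Im}\,\hat w|^2\le\frac{\pi^2}{\ln^2H}(1-\mathrm{Re}\,\hat c+2\epsilon).$$

By Plancherel's theorem and Young's inequality,

$$\langle g,(P-P^*)\bar u\rangle\le\frac{\pi^2L^2T}{2\rho k\ln^2H}+\frac{\rho k}2\langle C\bar u,\bar u\rangle+o(\rho D^2T).\tag{13}$$

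**Oracle inequalities.** Sum $\langle\mathrm{dir}_{t,j},u^j_t\rangle\le0$ over $t$ and average over $j$. By (12), the terms in (8) with $t-r\le0$ contribute $o(\rho D^2T)$. Replacing $\mathrm{Id}-P'$ by $C$ has a cost of the same order. We obtain

$$\langle Pg,\bar u\rangle+\frac\rho k\sum_{i<j}\langle Cu^i,u^j\rangle\le o(\rho D^2T).$$

Since $C$ is symmetric, $2\sum_{i<j}\langle Cu^i,u^j\rangle=k^2\langle C\bar u,\bar u\rangle-\sum_j\langle Cu^j,u^j\rangle$. Moreover,

$$\langle Cu^j,u^j\rangle=\frac12\sum_rc_r\sum_{t\in\mathbb Z}\|u^j_t-u^j_{t-r}\|^2\le\frac{D^2}2\sum_rc_r(T+r)=(1+o(1))\frac{D^2T}2.$$

Therefore

$$\langle Pg,\bar u\rangle\le-\frac{\rho k}2\langle C\bar u,\bar u\rangle+(1+o(1))\frac{\rho D^2T}4.\tag{14}$$

**Conclusion.** The linearized regret against $x_\star$ is at most $\langle g,P\bar u\rangle+LD\sum_rrw_r$. Adding (13) and (14) and substituting $\rho$ gives

$$R_T\le(1+o(1))\frac{\pi LDT}{\sqrt{2k}\ln T}.$$

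To use one call per round, group the rounds $k$ at a time. Apply (8) to the group sums, with horizon $\lceil T/k\rceil$ and gradient bound $kL$. The queries of a group use only gradients of earlier groups, so its $j$-th call can be made in its $j$-th round. The leading term is unchanged. ∎

### A.4 Proof of the lower bound in Theorem 4.2

We build a second template. Fix an integer $q\ge2$ and put $p=\lceil\log_qT\rceil$.

The numbers $\phi_r=4^{-r}\binom{2r}r\in(0,1]$ are the coefficients of $(1-x)^{-1/2}$. They satisfy $\sum_{r=0}^l\phi_r\phi_{l-r}=1$, and $\phi_r^2\le1/(\pi r)$ for $r\ge1$. For $0\le c<q$, define $\alpha_c,\zeta_c\in\mathbb R^{\{0,\dots,q-1\}}$ by

$$\alpha_c(r)=\phi_{r-c}\ \text{ for }r\ge c,\qquad\zeta_c(r)=\phi_{c-1-r}\ \text{ for }r<c,$$

with all other entries zero. Then $\langle\zeta_c,\alpha_{c'}\rangle=\mathbf 1\{c'<c\}$. All these vectors have squared norm at most $\kappa_q=1+(1+\ln q)/\pi$.

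**Coordinates.** A *node of height $i$*, for $0\le i\le p$, is an interval $\{(l-1)q^i+1,\dots,lq^i\}$ that meets $\{1,\dots,T\}$. For $s\in J$, let $c_J(s)\in\{0,\dots,q-1\}$ be the index of the child of $J$ containing $s$. Set $c_J(s)=0$ at height zero.

Each node carries a $q\times k$ matrix of coordinates, with rows $0,\dots,q-1$ and columns $1,\dots,k$. There is one further coordinate $f$.

**Atoms.** The atom $0$ has date and rank zero. An atom of date $s\in\{1,\dots,T\}$ is any vector that has $f$-coordinate $1$, vanishes on the nodes not containing $s$, and satisfies the following conditions.

1. On each node $J\ni s$, the rows $r<c_J(s)$ vanish and the vector of row sums is $\alpha_{c_J(s)}$.
2. All partial sums along a row belong to $\{0,\phi_0,\dots,\phi_{q-1}\}$.
3. There are integers $1\le\lambda_{p+1}\le\dots\le\lambda_0\le k$ such that the matrix of height $i$ is supported on the columns in $[\lambda_{i+1},\lambda_i]$.

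Its rank is $s((p+1)qk+1)$ plus the sum, over its nonzero rows, of the index of the last nonzero column. An earlier date thus implies a smaller rank.

By condition 2, there are finitely many atoms and their entries lie in $[-1,1]$. By condition 3, all but at most $k-1$ of the $p+1$ matrices consist of a single column $\alpha_c$. Each atom is therefore within distance $O_{k,q}(1)$ of a nonnegative vector of squared norm at most $(p+1)\kappa_q$. Hence

$$\mathrm{Diam}(\mathcal U)\le\sqrt{2(p+1)\kappa_q}+O_{k,q}(1).$$

**Losses.** Let $g_t$ have $f$-coordinate $-1$. On each node $J\ni t$, let all its columns equal $\zeta_{c_J(t)}$, and let it vanish elsewhere. Then $\|g_t\|^2\le k(p+1)\kappa_q+1$. For an atom of date $s\ge1$,

$$\langle g_t,u\rangle=\sum_{J\ni s,t}\mathbf 1\{c_J(s)<c_J(t)\}-1=-\mathbf 1\{s\ge t\}.$$

Let $h_t$ be the indicator of row zero of the nodes $\{s\}$ with $s\ge t$. Then (T1) holds.

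**Known coordinates.** Consider a call $a$ in round $t$. Let $j\le k$ be the length of the longest chain ending at $a$. The set $\mathcal S_a$ contains:

- the coordinate $f$;
- all coordinates of nodes that end before $t$;
- on each node $J\ni t$, all rows $r<c_J(t)$ and all columns before $j$.

Obtain $\mathcal S_a^+$ by adding column $j$ of every node containing $t$. Properties (T2) and (T4) follow from these definitions and the support of $\zeta_c$.

For (T3), let $u$ have date $s$ and not be supported in $\mathcal S_a^+$. Put $s'=\min\{s,t\}$. Let $u'$ agree with $u$ on $\mathcal S_a$ and vanish outside $\mathcal S_a^+$. This leaves one free entry, in column $j$, in each row $r\ge c_J(t)$ of each node $J\ni t$. Choose it to give the row sum required of an atom of date $s'$, which is zero when $s'\notin J$.

If $s\le t$, this merges the entries in columns $j,\dots,k$ of those rows into column $j$. If $s>t$, then $u$ vanishes on the nodes ending before $t$ and on the rows $r<c_J(t)$ of the nodes containing $t$. In both cases $u'$ vanishes on the nodes not containing $s'$ and satisfies condition 1. Each new partial sum is either an old one or a row total, so condition 2 holds.

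For condition 3, let $i_*$ be the height of the smallest node containing both $s$ and $t$. Above this height $c_J(s)=c_J(t)$, so entire columns are merged. Take $\lambda_i'=\min\{\lambda_i,j\}$ for $i>i_*$. For $i\le i_*$, take $\lambda_i'=\lambda_i$ if $s\le t$, and $\lambda_i'=j$ if $s>t$. These integers witness condition 3, so $u'$ is an atom.

If $s>t$, the date decreases. If $s\le t$, the last nonzero column moves left in some row and right in none. In both cases the rank decreases, which proves (T3).

**Conclusion.** Apply Lemma 2.2 in a sufficiently large dimension and rescale. For fixed $k,q,\varepsilon$,

$$\mathcal R_T(d)\ge\frac{(1-\varepsilon-o(1))\,LDT}{\sqrt{2k}\,(p+1)\kappa_q}.$$

Since $p\sim\ln T/\ln q$,

$$\liminf_{T\to\infty}\frac{\mathcal R_T(d)\ln T}{LDT}\ge\frac{(1-\varepsilon)\ln q}{\sqrt{2k}\,\kappa_q}.$$

Letting $q\to\infty$ and $\varepsilon\to0$ gives $\pi/\sqrt{2k}$. ∎
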